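# On spurious local minimizers of discretized optimal control problems for conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schäfer Aguilar, Schmitt, Ulbrich and Moos proved that, for controls without upward jumps, schemes with viscosity $O(h)$ give convergent adjoints once the end data are corrected at shocks. We show that this conclusion does not pass from gradients to local minimizers. For every strongly convex flux and every positive CFL margin, we construct a least-squares problem with bounds on the initial control that has exactly one local minimizer. Every three-point scheme with a convex monotone flux splitting, this CFL margin and small viscosity $\varepsilon$ produces at least $c/\varepsilon$ strict local minimizers. The farthest lies at a distance of exact order $h/\varepsilon$ from the solution. Their states contain no shocks, so the correction does not act on them. For $C^3$ fluxes, the largest $L^1$ error of their final states has exact order $h/\varepsilon+\varepsilon\log(1/\varepsilon)$. The best possible order for this problem and class of schemes is therefore $\sqrt{h\log(1/h)}$.

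**Keywords:** conservation laws, optimal control, discrete adjoint, rarefaction waves, numerical viscosity, lower bounds

## 1. Introduction

We study the control of entropy solutions $y=y(u)$ of

$$y_t+f(y)_x=0,\qquad y(0,\cdot)=u,\qquad f\in C^2(\mathbb R),\quad f''\ge m>0, \tag{1}$$

with objective functions of the type

$$\int_{\mathbb R}\gamma(x)\,\psi(y(\bar t,x),y_d(x))\,dx. \tag{2}$$

Under generic assumptions the gradient of (2) is $p(0,\cdot)$, where $p$ is the reversible solution of

$$p_t+f'(y)p_x=0,\qquad p(\bar t,\cdot)=p^{\bar t}=\begin{cases}\gamma\,\psi_y(y(\bar t,\cdot),y_d)&\text{away from shocks},\\ \gamma\,[\psi]/[y]&\text{at shocks},\end{cases} \tag{3}$$

see Ulbrich (2002, 2003).

For Lipschitz end data, discrete adjoints of monotone schemes were analyzed by Gosse and James (2000) and Ulbrich (2001). Giles and Ulbrich (2010a,b) obtained the correct value at shocks by raising the numerical viscosity to $\varepsilon=h^\alpha$, $2/3<\alpha<1$. Schäfer Aguilar, Schmitt, Ulbrich and Moos (2019) showed that $\varepsilon=O(h)$ suffices if the end data are changed near the shocks. Schäfer Aguilar and Ulbrich (preprint) treat boundary controls. These results concern derivatives at a fixed control.

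Convergence of *global* discrete minimizers was proved for Burgers' equation by Castro, Palacios and Zuazua (2008), who also proposed descent steps that move shocks. Allahverdi, Pozo and Zuazua (2016) studied how numerical viscosity affects computed controls over long times.

A gradient method can only be expected to find local minimizers. We therefore ask whether extra viscosity can also be avoided for their convergence. Schäfer Aguilar et al. (2019) exclude upward jumps of $u$ in order to simplify the analysis. We first observe that, for strictly convex $\psi$ with Tikhonov regularization, this excludes every unconstrained stationary control in their setting whose final state has an observed shock. Upward jumps must therefore be considered.

We then show that the answer is negative, because the grid holds upward jumps in place. We consider an explicit tracking problem with control bounds and a unique local minimizer $u^*$. For all three-point schemes with a convex monotone flux splitting, a fixed CFL margin and small viscosity $\varepsilon$, we prove

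$$\sup\|u_h-u^*\|_1\asymp\frac h\varepsilon,\qquad \sup\|y_h(\bar t;u_h)-y(\bar t;u^*)\|_1\asymp\frac h\varepsilon+\varepsilon\log\frac1\varepsilon .$$

The suprema run over the discrete local minimizers $u_h$, and the second estimate assumes $f\in C^3$. Thus, for this problem, all local minimizers converge as $\varepsilon\to0$ if and only if $\varepsilon/h\to\infty$. We know of no earlier bounds of this kind for local minimizers.

The main tool is a discrete monotonicity formula, obtained by pairing the adjoint with space and time translates of the state. The idea is related to the nonlinear adjoint method of Evans (2010) and to the variational treatment of the Lax-Friedrichs scheme by Soga (2015). In the continuous problem, Esteve-Yagüe and Zuazua (2022) showed that the gradient with respect to the primitive of $u$ is in general a measure. Our estimates determine how much of it a scheme places on one cell interface. The resulting effect resembles propagation failure in lattice equations (Keener, 1987).

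Section 2 deals with the continuous problem. Section 3 contains the discrete estimates and the two main theorems. Section 4 applies them to the Engquist-Osher and modified Lax-Friedrichs schemes, and Section 5 evaluates the constants for Burgers' equation.

## 2. Continuous problem

We use the following facts from Schäfer Aguilar et al. (2019, Theorems 1 and 3, Remark 1). Let $\gamma\in C_c^1$, $\psi\in C^{1,1}_{loc}$ and $y_d\in C^1$. Let $u$ be piecewise $C^1$ with $u_x\le M<\infty$ in the sense of distributions. Assume that on $\operatorname{supp}\gamma$ the state $y(\bar t,\cdot)$ has no shock generation points and finitely many nondegenerate shocks, none of them an interaction point. Then the gradient of (2) is

$$p(0,x)=p^{\bar t}(X(x)),$$

where $X(x)$ is the position at time $\bar t$ of the generalized characteristic from $(0,x)$. The map $X$ is continuous and nondecreasing, and $X(x)-x$ is bounded.

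**Proposition 1** *Under these assumptions, let $y(\bar t,\cdot)$ have a shock at $\bar x$, with $\gamma(\bar x)>0$ and $\psi(\cdot,y_d(\bar x))$ strictly convex. Let $\alpha\ge0$ and let $u_d$ be continuous. Then the regularized gradient $p(0,\cdot)+\alpha(u-u_d)$ does not vanish almost everywhere.*

**Proof** Let $y_->y_+$ be the traces at the shock. The set $X^{-1}(\bar x)$ is an interval $[\xi,\xi']$ containing both points $\bar x-\bar tf'(y_\pm)$, so $\xi<\xi'$. By (3) and strict convexity,

$$p(0,\xi-)=\gamma(\bar x)\psi_y(y_-,y_d(\bar x))>\gamma(\bar x)\frac{[\psi]}{[y]}=p(0,\xi+).$$

Since $u(\xi-)\ge u(\xi+)$, the regularized gradient has a nonzero jump at $\xi$. □

We now define the problem used in the rest of the paper. Fix $a<b$, $\bar t>0$, $L>0$ and a CFL margin $\delta\in(0,1)$. Set

$$s=\frac{f(b)-f(a)}{b-a},\qquad \Lambda=f'(b)-f'(a),\qquad S_z(x)=\begin{cases}a,&x<z,\\ b,&x\ge z.\end{cases}$$

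The admissible set and the target are

$$U_{ad}=\{u\in L^\infty(\mathbb R):\ a\le u\le b,\ u=S_0\text{ outside }[-L,L]\},$$

$$y_d(x)=\frac{a+b}2+\kappa(x-s\bar t),\qquad \kappa\ge\frac8{\delta m\bar t}. \tag{4}$$

We minimize over $U_{ad}$ the function

$$J(u)=\frac12\int_{\mathbb R}\Big((y(\bar t,x;u)-y_d(x))^2-(S_0(x)-y_d(x))^2\Big)dx. \tag{5}$$

The subtracted term only makes the integrand compactly supported. Up to a constant, (5) is (2) with $\psi=(y-y_d)^2/2$ and $\gamma=1$ on a large interval. We write $y^*=y(S_0)$ for the rarefaction wave centered at the origin.

**Proposition 2** *The control $S_0$ minimizes $J$ on $U_{ad}$, and there is no other local minimizer in the $L^1$ topology. Moreover,*

$$J(S_z)-J(S_0)=\tfrac\kappa2(b-a)z^2. \tag{6}$$

**Proof** We have $y(\bar t,x;S_z)=y^*(\bar t,x-z)$. Hence

$$\frac d{dz}J(S_z)=-\int_a^b\big(w-y_d(z+\bar tf'(w))\big)\,dw=\kappa(b-a)z,$$

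which gives (6).

Now let $u\in U_{ad}$ not be one of the steps $S_z$. Choose $z\in[-L,L]$ with $\int(u-S_z)=0$ and put $\Psi(x)=\int_{-\infty}^x(u-S_z)$. This function is nonnegative, vanishes outside $[-L,L]$, and has a positive maximum at $z$. For $\tau\ge0$ let

$$u^\tau=S_z+\partial_x(\Psi-\tau)_+ .$$

Then $u^\tau=u$ on $\{\Psi>\tau\}$ and $u^\tau=S_z$ elsewhere. Thus $u^\tau\in U_{ad}$, $u^\tau\to u^0=u$ in $L^1$ as $\tau\to0$, and $u^\tau=S_z$ for $\tau\geq\Psi(z)$.

Let $U$ be a primitive of $S_z$ and $f^*$ the Legendre transform of $f$. The Lax-Oleinik formula gives $y^\tau:=y(\bar t,\cdot;u^\tau)=\partial_xV^\tau$, where

$$V^\tau(x)=\min_\xi\big\{\varphi_x(\xi)+(\Psi(\xi)-\tau)_+\big\},\qquad \varphi_x(\xi)=U(\xi)+\bar tf^*\Big(\frac{x-\xi}{\bar t}\Big).$$

Fix $\tau>0$. Clearly $V^\tau\le V^0$, with equality for large $|x|$. The inequality is strict at $x=z+\bar tf'(w)$ for $a<w<b$. Indeed, $\varphi_x$ is then strictly convex with its minimum at $z$. Let $\xi$ be a minimizer for $V^0(x)$. If $\Psi(\xi)>0$, the same $\xi$ gives $V^\tau(x)<V^0(x)$. Otherwise $\xi\ne z$, and moving $\xi$ slightly towards $z$ decreases $\varphi_x$ while keeping $\Psi<\tau$.

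Oleinik's inequality $\partial_xy^\tau\le1/(m\bar t)$, which also holds for $y^0$, and integration by parts yield

$$J(u^\tau)-J(u)=\int\Big(\frac{y^\tau+y^0}2-y_d\Big)\partial_x(V^\tau-V^0)\,dx\le-\Big(\kappa-\frac1{m\bar t}\Big)\int(V^0-V^\tau)\,dx<0.$$

So $u$ is not a local minimizer, and $J(u)>J(S_z)$. Together with (6), this proves the claim. □

**Remark 1** At $u=S_z$ the adjoint is $p(0,x)=a-y_d(x+\bar tf'(a))$ for $x<z$ and $p(0,x)=b-y_d(x+\bar tf'(b))$ for $x>z$. For small $|z|$ it is positive to the left of $z$ and negative to the right. The first order condition based on $p(0,\cdot)$ therefore misses the decrease obtained by moving the jump. On a grid, moving the jump is an ordinary variation of a cell average, so discrete stationarity might be expected to detect it. We will see that this requires $\varepsilon/h\to\infty$.

## 3. Discrete approximation

### 3.1. State and adjoint schemes

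Let $L/h\in\mathbb N$, $\Delta t=\lambda h$, $t_n=n\Delta t$ and $t_N=\bar t$. Cell $j$ is $[(j-1)h,jh)$, with midpoint $x_j$. We denote cell averaging by $T_h$ and identify grid values with piecewise constant functions. The state scheme is

$$y_j^{n+1}=y_j^n-\lambda(F_j^n-F_{j-1}^n),\qquad F_j^n=f^+(y_j^n)+f^-(y_{j+1}^n),\qquad y_j^0=u_j. \tag{7}$$

**Assumption 1** *The functions $f^\pm\in C^1([a,b])$ are convex and $f^++f^-=f$. The speeds $c^+=(f^+)'$ and $c^-=-(f^-)'$ are nonnegative, and*

$$\lambda\bar c\le1-\delta,\qquad\text{where }\ \bar c=c^+(b)+c^-(a).$$

*Both $f^\pm$ and $\lambda$ may depend on $h$.*

We define the numerical viscosity by

$$\varepsilon=\frac h{2(b-a)}\int_a^b(c^++c^-)\,dw. \tag{8}$$

From now on Assumption 1 is in force. The positive constants $c,C,\varepsilon_0$ depend only on $f,a,b,\bar t,L,\delta,\kappa$, and $\asymp$ denotes two-sided bounds with such constants.

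The function $c^+$ is nondecreasing, $c^-$ is nonincreasing, and $c^+-c^-=f'$. In particular both are Lipschitz. Put $\underline c=c^+(a)+c^-(b)=\bar c-\Lambda$. From $\underline c\le c^++c^-\le\bar c$, $|f'|\le c^++c^-$ and $\lambda\Lambda\le1$ we get

$$\underline c\le2\varepsilon/h\le\bar c,\qquad h+\Delta t+h\bar c\le C\varepsilon. \tag{9}$$

One step of (7) is given by the operator

$$(Hv)(x)=\lambda f^+(v(x-h))+\big(v-\lambda f^+(v)+\lambda f^-(v)\big)(x)-\lambda f^-(v(x+h)).$$

The three scalar functions in this formula are nondecreasing, and their sum is the identity. Hence $H$ preserves order, the range $[a,b]$ and monotonicity in $x$, and it does not increase $L^1$ distances.

The discrete problem is to minimize, over the box $U_{ad}^h=T_hU_{ad}$, the $C^1$ function

$$J^h(u_h)=\frac h2\sum_j\Big((y_j^N-y_d(x_j))^2-(S_0(x_j)-y_d(x_j))^2\Big).$$

For fixed $\lambda$ this is, up to a constant, the discrete objective of Schäfer Aguilar et al. (2019) with a fixed weight $\gamma$. Write

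$$c_j^\pm=c^\pm(y_j^n),\qquad d_j^n=y_{j+1}^n-y_j^n,\qquad q_j^n=p_j^n-p_{j+1}^n .$$

Then $\partial J^h/\partial u_j=hp_j^0$, where

$$p_j^n=\lambda c_j^-p_{j-1}^{n+1}+(1-\lambda c_j^+-\lambda c_j^-)p_j^{n+1}+\lambda c_j^+p_{j+1}^{n+1},\qquad p_j^N=y_j^N-y_d(x_j). \tag{10}$$

We call $u_h$ *stationary* if, in each cell contained in $[-L,L]$, $p_j^0>0$ implies $u_j=a$ and $p_j^0<0$ implies $u_j=b$. Every local minimizer is stationary.

The first lemma contains a one-sided Lipschitz estimate of the kind proved by Brenier and Osher (1988). We include a proof because the constant must be independent of the splitting.

**Lemma 1** *Let $u_h\in U_{ad}^h$ and $\beta=\delta m/4$. For all $j$ and $0\le n\le N$,*

$$d_j^N\le\frac h{\beta\bar t},\qquad q_j^N\ge\frac{\kappa h}2,\qquad q_j^n>0.$$

**Proof** Omit the index $n$ and let $D=D^n=\max_jd_j\in(0,b-a]$. Convexity gives

$$f^+(y_j)-f^+(y_{j-1})\le c_j^+d_{j-1},\qquad f^-(y_{j+1})-f^-(y_{j+2})\le c_{j+1}^-d_{j+1}.$$

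Therefore

$$d_j^{n+1}\le\lambda c_j^+d_{j-1}+(1-\lambda c_j^+-\lambda c_{j+1}^-)d_j+\lambda c_{j+1}^-d_{j+1}-\lambda r_j,$$

where

$$r_j=\big(f^+(y_{j+1})-f^+(y_j)-c_j^+d_j\big)+\big(f^-(y_j)-f^-(y_{j+1})-c_{j+1}^-d_j\big).$$

Let $I$ be the interval between $y_j$ and $y_{j+1}$. By Taylor's formula,

$$r_j=\int_I\big(|y_{j+1}-w|(f^+)''+|w-y_j|(f^-)''\big)dw\ge\int_I\operatorname{dist}(w,\partial I)f''\,dw\ge\frac m4d_j^2 .$$

The coefficient of $d_j$ above is at least $\delta$, and $\lambda mD\le\lambda\Lambda\le1$. Thus

$$d_j^{n+1}\le D-\delta\Big(D-d_j+\frac{\lambda m}4d_j^2\Big)\le D-\beta\lambda D^2 .$$

It follows that $1/D^{n+1}\ge1/D^n+\beta\lambda$, which is the first claim. By (4), $q_j^N=\kappa h-d_j^N\ge\kappa h/2$. Finally, (10) implies

$$q_j^n=\lambda c_j^-q_{j-1}^{n+1}+(1-\lambda c_j^+-\lambda c_{j+1}^-)q_j^{n+1}+\lambda c_{j+1}^+q_{j+1}^{n+1},$$

and this recursion preserves strict positivity. □

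**Lemma 2** *Let $y,p$ belong to $u_h\in U_{ad}^h$. Let $\tilde y$ be another solution of (7) with values in $[a,b]$, whose initial data differ from $u_h$ in finitely many cells. Then*

$$\sum_jp_j^N(\tilde y_j^N-y_j^N)\le\sum_jp_j^0(\tilde y_j^0-y_j^0).$$

**Proof** Put $e=\tilde y-y$. By convexity, $\tilde F_j^n-F_j^n\ge c_j^+e_j^n-c_{j+1}^-e_{j+1}^n$. Summation by parts and $q^{n+1}>0$ give

$$\begin{aligned}\sum_jp_j^{n+1}e_j^{n+1}&=\sum_jp_j^{n+1}e_j^n-\lambda\sum_jq_j^{n+1}(\tilde F_j^n-F_j^n)\\ &\le\sum_j\big(p_j^{n+1}-\lambda c_j^+q_j^{n+1}+\lambda c_j^-q_{j-1}^{n+1}\big)e_j^n=\sum_jp_j^ne_j^n.\qquad\square\end{aligned}$$

We apply Lemma 2 to the three translates $\tilde y_j^n=y_{j+1}^n$, $y_{j-1}^n$ and $y_j^{n+1}$. This yields

$$\sum_jp_j^Nd_j^N\le\sum_jp_j^0d_j^0,\qquad \sum_jp_{j+1}^Nd_j^N\ge\sum_jp_{j+1}^0d_j^0, \tag{11}$$

$$\sum_jp_j^N(F_{j-1}^N-F_j^N)\le\sum_jp_j^0(F_{j-1}^0-F_j^0). \tag{12}$$

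All these sums are finite.

### 3.2. The adjoint scheme at an upward jump

In this subsection $u_h=T_hS_z$ with $|z|\le L$. In particular, $d_j^n\ge0$.

**Lemma 3** *We have*

$$\sum_j\frac{p_j^N+p_{j+1}^N}2\,d_j^N=-\kappa(b-a)z \tag{13}$$

*and*

$$\sum_jp_{j+1}^0d_j^0<-\kappa(b-a)z<\sum_jp_j^0d_j^0. \tag{14}$$

**Proof** We have $\sum_jd_j^N=b-a$. Summation by parts and conservation give

$$\sum_jjh\,d_j^N=-h\sum_j\big(y_j^N-S_0(x_j)\big)=(b-a)(z+s\bar t).$$

Since $y_d$ is affine, the left side of (13) equals

$$\sum_j\Big(\frac{y_j^N+y_{j+1}^N}2-y_d(jh)\Big)d_j^N=\frac{b^2-a^2}2-(b-a)\,y_d(z+s\bar t)=-\kappa(b-a)z .$$

Now (14) follows from (11) and $p_j^N>p_{j+1}^N$. □

The next lemma is the main estimate. The end data decrease by at most $\kappa h$ per cell, but the adjoint at time zero drops by at least $ch/\varepsilon$ across one interface. Let $\bar f$ be the affine function that agrees with $f$ at $a$ and $b$.

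**Lemma 4** *For $z=0$,*

$$q_0^0\,\max\Big\{\int_a^bc^+,\int_a^bc^-\Big\}\ \ge\ \sum_jq_j^N\max_{y_j^N\le w\le y_{j+1}^N}(\bar f-f)(w). \tag{15}$$

*Consequently,*

$$q_0^0\ge\kappa\,\frac{\delta m^2(b-a)^2\bar t}{192}\,\frac h\varepsilon .$$

**Proof** Define

$$G_j^n=\begin{cases}\bar f(y_{j+1}^n)-F_j^n,&s\ge0,\\ \bar f(y_j^n)-F_j^n,&s<0.\end{cases}$$

For each $n$, only finitely many $G_j^n$ are nonzero. If $s\ge0$, add $s$ times the first inequality of (11) to (12). If $s<0$, use the second one, whose direction is reversed on multiplication by $s$. In both cases

$$\sum_jp_j^N(G_j^N-G_{j-1}^N)\le\sum_jp_j^0(G_j^0-G_{j-1}^0).$$

Summation by parts gives the monotonicity formula

$$\sum_jq_j^NG_j^N\le\sum_jq_j^0G_j^0 .$$

At time zero, $G_j^0=0$ for $j\ne0$, and

$$G_0^0=\max\{f(a),f(b)\}-f^+(a)-f^-(b)=\max\Big\{\int_a^bc^-,\int_a^bc^+\Big\}.$$

At the final time let $y_j^N\le w\le y_{j+1}^N$. The monotonicity of $f^\pm$ gives $F_j^N\le f(w)$. The endpoint used in $G_j^N$ maximizes $\bar f$ on this interval. Hence $G_j^N\ge(\bar f-f)(w)$, and (15) follows.

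By Lemma 1, $q_j^N\ge\frac12\kappa\beta\bar t\,d_j^N$. Since $\bar f\ge f$ on $[a,b]$, the right side of (15) is at least

$$\frac{\kappa\beta\bar t}2\int_a^b(\bar f-f)\,dw\ge\frac{\kappa\beta\bar t\,m(b-a)^3}{24}.$$

By (8), the maximum on the left of (15) is at most $2(b-a)\varepsilon/h$. This gives the second claim. □

The matching upper bound follows from a discrete version of the classical coupling proof of gradient estimates.

**Lemma 5** *For all $z\in[-L,L]$ and all $j$,*

$$q_j^0\le\kappa\Big(2\varepsilon+\frac{\Lambda^2\bar t}\delta\Big)\frac h\varepsilon .$$

**Proof** Let $i<k$, so that $c_i^+\le c_k^+$ and $c_i^-\ge c_k^-$. Put $\eta^+=\delta\lambda c^+(a)$, $\eta^-=\delta\lambda c^-(b)$ and $\eta=\eta^++\eta^-=\delta\lambda\underline c$. By (10), $p_i^n-p_k^n$ is a combination of the differences $p_{i'}^{n+1}-p_{k'}^{n+1}$ with the following weights.

| $(i',k')$ | weight |
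|---|---|
| $(i+1,k)$ | $\eta^+$ |
| $(i,k-1)$ | $\eta^-$ |
| $(i+1,k+1)$ | $\lambda c_i^+-\eta^+$ |
| $(i-1,k-1)$ | $\lambda c_k^--\eta^-$ |
| $(i,k+1)$ | $\lambda(c_k^+-c_i^+)+\eta^+$ |
| $(i-1,k)$ | $\lambda(c_i^--c_k^-)+\eta^-$ |
| $(i,k)$ | $1-\lambda c_k^+-\lambda c_i^--\eta$ |

The weights are nonnegative and sum to one. The distance $k-i$ decreases by one with total weight $\eta$. It increases by one with total weight $\eta+\lambda(f'(y_k^n)-f'(y_i^n))\le\eta+\lambda\Lambda$.

Set

$$\rho=\frac\eta{\eta+2\lambda\Lambda},\qquad A_n=\frac{\kappa h}{1-\rho}+\kappa\Lambda(\bar t-t_n),\qquad\omega^n(l)=\kappa hl+A_n(1-\rho^l),$$

with the convention $\rho^0=1$. We claim that $p_i^n-p_{i+l}^n\le\omega^n(l)$ for all $i$ and all $l\ge0$. This is trivial for $l=0$, and it holds for $n=N$ because $q_j^N\le\kappa h$.

Assume the claim at level $n+1$ and let $l\ge1$. Since $\omega=\omega^{n+1}$ is increasing,

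$$\begin{aligned}p_i^n-p_{i+l}^n&\le\omega(l)+(\eta+\lambda\Lambda)\big(\omega(l+1)-\omega(l)\big)-\eta\big(\omega(l)-\omega(l-1)\big)\\ &=\omega(l)+\lambda\Lambda\big(\kappa h-A_{n+1}(1-\rho)\rho^l\big)\\ &\le\omega(l)+\kappa\Lambda\Delta t\,(1-\rho^l)=\omega^n(l).\end{aligned}$$

Thus $q_j^0\le\omega^0(1)=2\kappa h+\kappa\Lambda\bar t(1-\rho)$. By (9),

$$1-\rho=\frac{2\Lambda}{\delta\underline c+2\Lambda}\le\frac{2\Lambda}{\delta\bar c}\le\frac{\Lambda h}{\delta\varepsilon}.\qquad\square$$

### 3.3. Stationary points and local minimizers

**Theorem 1** *Consider the problem (4), (5) on $U_{ad}$ and a scheme satisfying Assumption 1 with $\varepsilon\le\varepsilon_0$.*

1. *Every stationary point of the discrete problem has the form $T_hS_z$ with $|z|\le Ch/\varepsilon$.*
2. *There are numbers $z_h^-<0<z_h^+$ with $z_h^+-z_h^-\asymp h/\varepsilon$ such that $S_z$ is a strict local minimizer of $J^h$ on $U_{ad}^h$ whenever*
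$$z\in h\mathbb Z\cap[-L,L]\cap(z_h^-,z_h^+).$$
*There are at least $c/\varepsilon$ such points, and one of them satisfies $|z|\ge ch/\varepsilon$.*
3. *For $z\in h\mathbb Z\cap[-L,L]$ we have $J^h(S_z)-J^h(S_0)=\frac\kappa2(b-a)z^2$. Every global discrete minimizer $T_hS_z$ satisfies $|z|\le h/2$.*

*In particular, along a sequence of such discretizations with $\varepsilon\to0$, the largest $L^1$ distance of a discrete local minimizer from $S_0$ tends to zero if and only if $\varepsilon/h\to\infty$.*

**Proof** 1. By Lemma 1, $p^0$ is strictly decreasing for every admissible control. A stationary control therefore consists of cells with value $a$, then at most one cell with an intermediate value, then cells with value $b$. So it equals $T_hS_z$ for some $|z|\le L$.

Suppose $z>0$ and choose $k$ with $(k-1)h<z\le kh$. Then $u_k<b$, so $p_k^0\ge0$. Since $d^0$ is supported in $\{k-1,k\}$, (14) gives

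$$-\kappa z>p_{k+1}^0\ge-q_k^0 .$$

If $z<0$, choose $k$ with $(k-1)h\le z<kh$. Then $u_k>a$ and $p_k^0\le0$, so (14) gives $-\kappa z<p_{k-1}^0\le q_{k-1}^0$. In both cases Lemma 5 yields $|z|\le Ch/\varepsilon$.

2. Let $p$ be the discrete adjoint for $S_0$, and set

$$z_h^+=p_0^0/\kappa,\qquad z_h^-=p_1^0/\kappa.$$

Then $z_h^-<0<z_h^+$ by (14), and $z_h^+-z_h^-=q_0^0/\kappa\asymp h/\varepsilon$ by Lemmas 4 and 5.

For $z=kh$ the state is translated by $k$ cells. Since $y_d$ is affine and constants solve the recursion in (10), the adjoint for $S_z$ is $p_{j-k}^n-\kappa z$. At time zero it is at least $\kappa(z_h^+-z)$ for $j\le k$ and at most $-\kappa(z-z_h^-)$ for $j>k$. Hence, for $v_h\in U_{ad}^h$ tending to $S_z$,

$$J^h(v_h)-J^h(S_z)\ge\big(\kappa\min\{z_h^+-z,\ z-z_h^-\}-o(1)\big)\|v_h-S_z\|_1 .$$

This proves strict local minimality. The interval $[-L,L]\cap(z_h^-,z_h^+)$ has length at least $\min\{L,z_h^+-z_h^-\}$, which is at least $ch/\varepsilon$ by (9). The remaining claims of part 2 follow for small $\varepsilon_0$.

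3. Let $y$ be the state for $T_hS_z$, where $z,z+h\in[-L,L]$. Translation by one cell and (13) give

$$J^h(T_hS_{z+h})-J^h(T_hS_z)=-h\sum_j\Big(\frac{y_j^N+y_{j+1}^N}2-y_d(x_{j+1})\Big)d_j^N=\kappa(b-a)h\Big(z+\frac h2\Big).$$

Summation gives the stated identity. If $|z|>h/2$, translation by one cell towards the origin decreases $J^h$, so $T_hS_z$ is not a global minimizer.

The last assertion follows from parts 1 and 2, since $\|T_hS_z-S_0\|_1=(b-a)|z|$. □

**Remark 2** The states of all these minimizers are nondecreasing in $x$. The correction of Schäfer Aguilar et al. (2019) acts only near detected downward jumps, so it leaves their end data unchanged.

More generally, change the end data arbitrarily by at most $\mu$ in the maximum norm. By (10), $p^0$ changes by at most $\mu$. Every admissible $S_z$ with $z\in h\mathbb Z$ and

$$z_h^-+\mu/\kappa<z<z_h^+-\mu/\kappa$$

then remains a fixed point of the projected gradient iteration, for every step size. Thus, if $\varepsilon=O(h)$, no correction that tends to zero uniformly removes the effect. By the same estimate, it persists under a Tikhonov term with a small weight independent of $h$. Part 3 shows that a trial shift by one cell does escape these points.

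### 3.4. The best possible order of convergence

More viscosity shortens the interval $(z_h^-,z_h^+)$ but makes the state less accurate. The logarithmic error at a centered rarefaction is classical; see Harabetian (1988). We need it from both sides and uniformly over the schemes of Assumption 1.

**Lemma 6** *Let $f\in C^3$, $u_h=S_0$ and $\varepsilon\le\varepsilon_0$. Then $e_n=\|y_h(t_n)-y^*(t_n)\|_1$ satisfies $e_N\asymp\varepsilon\log(1/\varepsilon)$.*

**Proof** *Upper bound.* Write $y^*(t,x)=\phi(x/t)$. The function $\phi$ is Lipschitz, and $\phi'$ has compact support and bounded variation. The functions $c^\pm\circ\phi$ are monotone and bounded by $\bar c$. Scaling gives, for $t'\ge t>0$,

$$|\partial_xf^\pm(y^*(t))|_{TV}\le\frac{C\bar c}t,\qquad\|y_t^*(t')-y_t^*(t)\|_1\le C\,\frac{t'-t}t .$$

By Taylor's formula, (1) and (9),

$$\|Hy^*(t)-y^*(t+\Delta t)\|_1\le C\,\frac{\lambda h^2\bar c+\Delta t^2}t\le C\,\frac{\varepsilon\Delta t}t .$$

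Compare $y_h(t_n)$ with $y^*(t_n+\varepsilon)$. Since $H$ does not increase $L^1$ distances and $\|y^*(t+\varepsilon)-y^*(t)\|_1\le C\varepsilon$ for $t\ge0$, summation gives

$$e_n\le C\varepsilon\big(1+\log(1+t_n/\varepsilon)\big). \tag{16}$$

*Lower bound.* We estimate the entropy dissipation of the scheme. Omitting the index $n$ on $y$, set

$$g_j^\pm=\int_{y_j}^{y_{j+1}}c^\pm\,dw\ge0,\qquad\mathcal E^n=\sum_j\int_{y_j}^{y_{j+1}}\big((y_{j+1}-w)c^++(w-y_j)c^-\big)\,dw .$$

Then $y_j^{n+1}-y_j=\lambda(g_j^--g_{j-1}^+)$, and therefore

$$\sum_jy_j(y_j^{n+1}-y_j)=-\lambda\int_a^bwf'(w)\,dw-\lambda\mathcal E^n .$$

Since $0\le c^\pm\le\bar c$,

$$(g_j^+)^2\le2\bar c\int_{y_j}^{y_{j+1}}(y_{j+1}-w)c^+dw,\qquad(g_j^-)^2\le2\bar c\int_{y_j}^{y_{j+1}}(w-y_j)c^-dw.$$

As $g_j^\pm\ge0$, it follows that $\frac12\sum_j(y_j^{n+1}-y_j)^2\le\lambda^2\bar c\,\mathcal E^n\le\lambda(1-\delta)\mathcal E^n$. The exact wave satisfies $\frac12\int(y^*(\bar t)^2-S_0^2)\,dx=-\bar t\int_a^bwf'(w)\,dw$. Summing over the time steps, we obtain

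$$\delta\sum_{n<N}\Delta t\,\mathcal E^n\le\frac12\int\big(y^*(\bar t)^2-y_h(\bar t)^2\big)dx\le Ce_N. \tag{17}$$

Let $Y^n=\{y_j^n:j\in\mathbb Z\}$. Then

$$\mathcal E^n\ge\int_a^b\operatorname{dist}(w,Y^n)\,(c^++c^-)\,dw .$$

The measure $(c^++c^-)\,dw$ on $[a,b]$ has mass $2(b-a)\varepsilon/h$ and density at most $C\varepsilon/h$. So there is a constant $\sigma>0$ such that every set of Lebesgue measure at most $4\sigma$ carries at most half of this mass.

Let $t_n\ge\varepsilon$, and let $K$ be the number of cells with $a+\sigma\le y_j^n\le b-\sigma$. At most $\Lambda t_n/h+2$ of them meet the exact fan. Each of the others contributes at least $\sigma h$ to $e_n$, and $e_n\le Ct_n$ by (16). Thus $K+1\le Ct_n/h$.

The points of $[a,b]$ within distance $\sigma/(K+1)$ of $Y^n$ form a set of measure at most $4\sigma$. Consequently,

$$\mathcal E^n\ge\frac\sigma{K+1}\,\frac{(b-a)\varepsilon}h\ge\frac{c\,\varepsilon}{t_n}.$$

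Inserting this into (17) gives $e_N\ge c\,\varepsilon\log\big(\bar t/(\varepsilon+\Delta t)\big)$. The claim follows from (9) for small $\varepsilon_0$. □

**Theorem 2** *Under the assumptions of Theorem 1, let $f\in C^3$ and define*

$$E_h=\sup\big\{\|y_h(\bar t;u_h)-y^*(\bar t)\|_1:\ u_h\text{ is a local minimizer of }J^h\text{ on }U_{ad}^h\big\}.$$

*Then*

$$E_h\asymp\frac h\varepsilon+\varepsilon\log\frac1\varepsilon,\qquad\text{and in particular}\qquad E_h\ge c\sqrt{h\log(1/h)} .$$

*The same holds if the supremum is taken over all stationary points, or only over strict local minimizers.*

**Proof** Every stationary point is some $T_hS_z$ with $|z|\le Ch/\varepsilon$. By $L^1$ stability, its state error is at most $(b-a)|z|+e_N$. Lemma 6 gives the upper bound.

The control $S_0$ is a strict local minimizer, so $E_h\ge e_N\ge c\,\varepsilon\log(1/\varepsilon)$. Theorem 1 also provides a strict local minimizer $S_z$ with $|z|\ge ch/\varepsilon$. By conservation, its state error is at least

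$$\Big|\int\big(y_h(\bar t;S_z)-y^*(\bar t)\big)dx\Big|=(b-a)|z|.$$

This proves the two-sided estimate.

We may take $\varepsilon_0\le1/e$ so small that $h<1$. If $\varepsilon\le h^{1/4}$, then $\log(1/\varepsilon)\ge\frac14\log(1/h)$, and the arithmetic-geometric mean inequality gives $h/\varepsilon+\varepsilon\log(1/\varepsilon)\ge\sqrt{h\log(1/h)}$. Otherwise $\varepsilon\log(1/\varepsilon)\ge h^{1/4}\ge\sqrt{h\log(1/h)}$. □

## 4. Application to standard finite difference schemes

### 4.1. The Engquist-Osher scheme

Here $c^\pm=\max\{\pm f',0\}$, and

$$\varepsilon=\frac h{2(b-a)}\int_a^b|f'|\,dw .$$

Assumption 1 holds if $\lambda\max_{[a,b]}|f'|\le(1-\delta)/2$. This is the strict form of the CFL condition in Schäfer Aguilar et al. (2019).

**Corollary 1** *Under this condition, the Engquist-Osher discretization of (4), (5) has at least $c/h$ strict local minimizers for small $h$. Every sequence of grids with $h\to0$ has a subsequence along which their $L^1$ limits include $S_z$ for all $z$ in an interval of positive length. Among these limits, only $S_0$ is a local minimizer of $J$.*

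**Proof** Apply Theorem 1, choose a subsequence along which $z_h^\pm$ converge, and use Proposition 2. □

### 4.2. Modified Lax-Friedrichs scheme

Here $f^\pm(y)=f(y)/2\pm(\varepsilon/h)y$, where the parameter $\varepsilon$ agrees with (8). Assumption 1 holds if

$$2\varepsilon/h\ge\max_{[a,b]}|f'|,\qquad\lambda\big(2\varepsilon/h+\Lambda/2\big)\le1-\delta .$$

Theorems 1 and 2 give the following result directly.

**Corollary 2** *Consider (4), (5) with $f\in C^3$, let these conditions hold, and let $h$ be small.*

1. *If $\varepsilon/h$ is fixed, the conclusions of Corollary 1 hold, with constants depending also on this ratio.*
2. *If $\varepsilon=h^\alpha$ with $1/2<\alpha<1$, then $E_h\asymp h^{1-\alpha}$.*
3. *If $\varepsilon=\sqrt{h/\log(1/h)}$, then $E_h\asymp\sqrt{h\log(1/h)}$.*

The lower bound of Theorem 2 is therefore attained. In the range $2/3<\alpha<1$ of Giles and Ulbrich (2010a,b), all local minimizers of our problem converge, but the worst of them do so with order less than $1/3$.

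## 5. An explicit example

The general constant in Lemma 4 is small, but (15) shows that the effect can be large. Take

$$f(y)=y^2/2,\qquad -a=b=\bar t=L=1,\qquad\delta=\tfrac12,\qquad y_d(x)=16x,$$

and either scheme of Section 4 with $\varepsilon\to0$. Then $\int_{-1}^1c^\pm=2\varepsilon/h$ and $(\bar f-f)(w)=(1-w^2)/2$. By (15),

$$\frac{2\varepsilon}h\,q_0^0\ge\sum_j(16h-d_j^N)\,\frac{1-(y_j^N)^2}2\ \longrightarrow\ (16-1)\int_{-1}^1\frac{1-w^2}2\,dw=10 .$$

The first part of the sum converges by Lemma 6. The second is a Riemann sum whose mesh tends to zero by Lemma 1. Symmetry gives $p_1^0=-p_0^0$, so

$$z_h^+=-z_h^-=\frac{q_0^0}{32}\ge\Big(\frac5{32}-o(1)\Big)\frac h\varepsilon .$$

For the Engquist-Osher scheme with $\lambda=1/4$ we have $\varepsilon=h/4$, and thus $\liminf z_h^+\ge5/8$. On every sufficiently fine grid, a jump at *any* cell interface $z\in[-0.6,0.6]$ is therefore a strict local minimizer. Its objective value exceeds that of $S_0$ by $16z^2$, in both the discrete and the continuous problem.

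## References

Allahverdi, N., Pozo, A. and Zuazua, E. (2016) Numerical aspects of large-time optimal control of Burgers equation. *ESAIM Math. Model. Numer. Anal.* **50**(5), 1371-1401.

Brenier, Y. and Osher, S. (1988) The discrete one-sided Lipschitz condition for convex scalar conservation laws. *SIAM J. Numer. Anal.* **25**(1), 8-23.

Castro, C., Palacios, F. and Zuazua, E. (2008) An alternating descent method for the optimal control of the inviscid Burgers equation in the presence of shocks. *Math. Models Methods Appl. Sci.* **18**(3), 369-416.

Esteve-Yagüe, C. and Zuazua, E. (2022) Differentiability with respect to the initial condition for Hamilton-Jacobi equations. arXiv:2110.11845.

Evans, L.C. (2010) Adjoint and compensated compactness methods for Hamilton-Jacobi PDE. *Arch. Ration. Mech. Anal.* **197**, 1053-1088.

Giles, M. and Ulbrich, S. (2010a,b) Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws. Parts 1 and 2. *SIAM J. Numer. Anal.* **48**(3), 882-904 and 905-921.

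Gosse, L. and James, F. (2000) Numerical approximations of one-dimensional linear conservation equations with discontinuous coefficients. *Math. Comp.* **69**(231), 987-1015.

Harabetian, E. (1988) Rarefactions and large time behavior for parabolic equations and monotone schemes. *Comm. Math. Phys.* **114**, 527-536.

Keener, J.P. (1987) Propagation and its failure in coupled systems of discrete excitable cells. *SIAM J. Appl. Math.* **47**(3), 556-572.

Schäfer Aguilar, P., Schmitt, J.M., Ulbrich, S. and Moos, M. (2019) On the numerical discretization of optimal control problems for conservation laws. *Control and Cybernetics* **48**(2).

Schäfer Aguilar, P. and Ulbrich, S. (preprint) Convergence of numerical adjoint schemes arising from optimal boundary control problems of hyperbolic conservation laws. Technische Universität Darmstadt.

Soga, K. (2015) Stochastic and variational approach to the Lax-Friedrichs scheme. *Math. Comp.* **84**, 629-651.

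Ulbrich, S. (2001) Optimal control of nonlinear hyperbolic conservation laws with source terms. Habilitation, Technische Universität München.

Ulbrich, S. (2002) A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms. *SIAM J. Control Optim.* **41**(3), 740-797.

Ulbrich, S. (2003) Adjoint-based derivative computations for the optimal control of discontinuous solutions of hyperbolic conservation laws. *Systems Control Lett.* **48**(3-4), 313-328.
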